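\documentclass{amsart}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\providecommand{\abs}[1]{\lvert#1\rvert}

\begin{document}
\title[Finitely additive transport: a short proof]{A short proof of attainment and duality in finitely additive mass transportation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $M$ be the set of finitely additive probabilities with given marginals $\mu_1,\ldots,\mu_n$, and let $c$ be a measurable cost with values in $[0,\infty]$. Rigo proved that Kantorovich duality holds over $M$ and that the minimal cost is attained, the latter also under martingale and absolute continuity constraints. We derive all these statements from a single application of the Hahn--Banach theorem, with no compactness or uniform integrability argument. The same proof gives duality under the constraints. Rigo's description of the optimal couplings receives a self-contained proof too. For unbounded costs it needs a correction on marginal null sets, as an example shows.
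\end{abstract}

\maketitle

\section{Introduction}\label{intro}

For a cost which is only measurable, the Monge--Kantorovich problem may have no minimizer, and its value may exceed that of the dual problem. Rigo \cite{RIGO} showed that both defects disappear if couplings are only required to be finitely additive. This note gives a simpler proof of his result.

As in \cite{RIGO}, \emph{f.a.p.} means finitely additive probability, the name \emph{probability measure} is kept for the $\sigma$-additive case, and $P(f)$ is short for $\int f\,dP$. For papers listed with an arXiv number, our citations and comments refer to the arXiv text.

\subsection{The framework}

Let $(\Omega_i,\mathcal{A}_i,\mu_i)$, $i=1,\ldots,n$, be arbitrary probability spaces. Write $(\Omega,\mathcal{A})$ for the product measurable space and $\pi_i:\Omega\rightarrow\Omega_i$ for the projections. Fix an $\mathcal{A}$-measurable cost $c:\Omega\rightarrow[0,\infty]$ and set
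$$M=\bigl\{P:P\text{ is a f.a.p. on }\mathcal{A}\text{ and }P\circ\pi_i^{-1}=\mu_i\text{ for all }i\bigr\}.$$
The main result of \cite{RIGO} answers three questions.
\begin{itemize}
\item[(i)] Does $Q\mapsto Q(c)$ have a minimum on $M$, and on the subsets of $M$ defined by martingale or absolute continuity constraints?
\item[(ii)] Which elements of $M$ are minimizers?
\item[(iii)] Is $\inf_{Q\in M}Q(c)$ equal to the supremum of $\sum_i\mu_i(f_i)$ over the integrable functions $f_i$ with $\sum_if_i\circ\pi_i\le c$?
\end{itemize}

Each question is treated there by a different method. For (i), the constraint sets are shown to be compact in $[0,1]^\mathcal{A}$, through a uniform integrability lemma and a tail estimate for martingale increments. For (iii), a Hahn--Banach extension is built for every truncation $c\wedge k$ and a convergent subnet is extracted. For (ii), where $c$ is bounded by a sum of integrable functions of the coordinates, Kellerer's theorem on dual maximizers \cite[Theorem 2.21]{KEL} is quoted.

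\subsection{Content of this note}

We settle (i) and (iii) together, in Lemma \ref{key}. The idea is to put the cost itself, priced at the dual value, into the sublinear functional of the Hahn--Banach theorem. The resulting f.a.p. satisfies one inequality, namely \eqref{main} below. Three substitutions in that inequality give the optimal cost, the marginals and the constraints. Theorems \ref{att} and \ref{dual}, which are Theorems 2 and 3 of \cite{RIGO} in full generality, are special cases. So is the martingale duality conjectured in \cite[Example 6]{RIGO}.

Question (ii) is answered in Theorem \ref{char}, where the dual maximizer is constructed rather than quoted. Our statement is that of \cite[Theorem 4]{RIGO} when $c$ is bounded. For unbounded $c$, the statement in \cite{RIGO} is false as written (Example \ref{counter}). It becomes true once the dual constraint is allowed to fail on marginal null sets, and we prove it in that form.

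The tools are classical. The Hahn--Banach approach to finitely additive couplings is in \cite[Theorem 2.1.1]{RR}, for costs bounded by sums of integrable functions and without constraints. Edwards \cite{EDW} uses Hahn--Banach for bounded continuous costs, and reaches semicontinuous ones through an approximating net. Zaev \cite[Theorem 2.1]{ZAEV} proves the duality formula of Lemma \ref{key} on Polish spaces, for continuous costs and constraints bounded by such sums. He combines unconstrained duality, a density lemma and a minimax theorem. Our hypothesis on the constraints is his, without continuity. A Banach lattice version is in \cite[Corollary 4.2]{ES}.

Closest in technique is Cassese's form of de Finetti's coherence argument \cite[Proposition 1 and Lemma 2]{CAS}. It contains the superhedging functional, the truncation leading to \eqref{main} and, for bounded functions, the device of pricing a function at its lower value. What we add is the observation that this argument accepts a cost with values in $[0,\infty]$, and that the unbounded constraints follow in one line once the marginals are identified.

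Finally, Lemma \ref{kel} is Kellerer's result. Our proof of it adapts the convexity argument of Delbaen and Schachermayer \cite[Lemma A1.1]{DS}. Arguments of this Koml\'os type are familiar in transport theory; see e.g. \cite[Appendix]{BLS}.

\section{Preliminaries}\label{prel}

All functions are understood to be measurable, and $B$ is the space of bounded real functions on $\Omega$. We use the Hahn--Banach theorem in this form: if $p$ is a real-valued sublinear functional on a real vector space, there is a linear functional $\Lambda\le p$.

\subsection{Finitely additive integrals}\label{int}

Let $P$ be a f.a.p. on $\mathcal{A}$. The integral is the one used in \cite{RIGO}. It is extended from simple functions to $B$ by uniform approximation, and to $\phi:\Omega\rightarrow[0,\infty]$ by
$$P(\phi)=\sup_kP(\phi\wedge k).$$
A real function $f$ is integrable if $P(\abs{f})<\infty$, and then $P(f)=P(f^+)-P(f^-)$. For $\phi,\psi\ge0$,
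$$(\phi+\psi)\wedge k\le\phi\wedge k+\psi\wedge k\le(\phi+\psi)\wedge2k.$$
So the integral is additive on non-negative functions, and hence linear and monotone on integrable ones. From $\epsilon\,1(\phi>\epsilon)\le\phi$ and $\phi\wedge k\le\epsilon+k\,1(\phi>\epsilon)$ we also get, for $\phi\ge0$,
\begin{equation}\label{null}
P(\phi)=0\quad\Longleftrightarrow\quad P(\phi>\epsilon)=0\text{ for every }\epsilon>0.
\end{equation}

A linear functional $\Lambda$ on $B$ with $\Lambda(f)\le\sup f$ for all $f$ is the integral with respect to a f.a.p. Indeed, the bound for $-f$ gives $\Lambda(f)\ge\inf f$. Thus $P(A)=\Lambda(1_A)$ is a f.a.p., and $\Lambda(f)=P(f)$ passes from simple functions to their uniform limits.

\subsection{Dominated functions}

Let $L_1(\mu_i)$ be the space of real-valued $\mu_i$-integrable functions (not equivalence classes). Write $\oplus_if_i=\sum_if_i\circ\pi_i$ and
$$L=\bigl\{\oplus_if_i:f_i\in L_1(\mu_i)\text{ for all }i\bigr\},\qquad T(\oplus_if_i)=\sum_i\mu_i(f_i).$$
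By linearity of the integral,
\begin{equation}\label{marg}
Q(u)=T(u)\qquad\text{for all }Q\in M\text{ and }u\in L.
\end{equation}
Since $M$ contains the product measure, $T$ is well defined, linear and monotone. Call $h:\Omega\rightarrow\mathbb{R}$ \emph{dominated} if $\abs{h}\le u$ for some $u\in L$. Dominated functions form a vector space, and they are integrable under every $Q\in M$.

\subsection{Martingales and absolute continuity}

Given a f.a.p. $P^*$ on $\mathcal{A}$, the relation $P\ll P^*$ means that $P(h)=0$ for all $h$ in
$$N=\bigl\{1_A:A\in\mathcal{A},\ P^*(A)=0\bigr\}.$$
Whenever martingales are mentioned, each $(\Omega_i,\mathcal{A}_i)$ is the real line with its Borel sets. Let $H$ consist of $\pi_1$ and the functions $(\pi_{i+1}-\pi_i)\,g(\pi_1,\ldots,\pi_i)$, with $i<n$ and $g$ bounded and Borel. Following \cite{RIGO}, $(\pi_1,\ldots,\pi_n)$ is a \emph{$P$-martingale} if every $\pi_i$ is $P$-integrable and $P(h)=0$ for all $h\in H$.

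\section{Optimal finitely additive couplings}\label{coup}

\subsection{Results}

Let $F$ be a class of dominated functions and $W$ its linear span, with $W=\{0\}$ if $F=\emptyset$. Define
\begin{gather*}
\mathcal{K}(F)=\bigl\{P\in M:P(h)=0\text{ for all }h\in F\bigr\},\\
s(F)=\sup\bigl\{T(u):u\in L,\ h\in W,\ u+h\le c\bigr\}\in[0,\infty].
\end{gather*}

\begin{lem}\label{key}
With the convention $\inf\emptyset=\infty$,
$$\inf_{Q\in\mathcal{K}(F)}Q(c)=s(F),$$
and the infimum is attained if $\mathcal{K}(F)\ne\emptyset$.
\end{lem}

\begin{proof}
Write $s=s(F)$. If $Q\in\mathcal{K}(F)$ and $u+h\le c$, then $T(u)=Q(u+h)\le Q(c)$. So $Q(c)\ge s$ on $\mathcal{K}(F)$, which settles the case $s=\infty$. Let $s<\infty$. We must find $P\in\mathcal{K}(F)$ with $P(c)\le s$.

For $f\in B$, define
$$p(f)=\inf\bigl\{T(u)+ts:\ u\in L,\ h\in W,\ t>0,\ f\le u+h+tc\bigr\}.$$
Taking $u=\sup f$, $h=0$ and $t\downarrow0$ gives $p(f)\le\sup f$. Also, $f\le u+h+tc$ implies $(\inf f-u-h)/t\le c$, so that $\inf f-T(u)\le ts$ by the definition of $s$. Hence $p(f)\ge\inf f$, and $p$ is real-valued. It is sublinear, because triples $(u,h,t)$ can be added and multiplied by positive numbers.

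By the Hahn--Banach theorem and Subsection \ref{int}, there is a f.a.p. $P$ with $P(f)\le p(f)$ for all $f\in B$. Applying this to $f=\phi\wedge k$ and letting $k\rightarrow\infty$, we get, for $u\in L$, $h\in W$ and $t>0$,
\begin{equation}\label{main}
P(\phi)\le T(u)+ts\qquad\text{whenever}\qquad0\le\phi\le u+h+tc.
\end{equation}
We use \eqref{main} three times.

\emph{Cost.} The choice $\phi=c$, $u=h=0$, $t=1$ gives $P(c)\le s$.

\emph{Marginals.} For $A\in\mathcal{A}_i$, the choice $\phi=u=1(\pi_i\in A)$, $h=0$, $t\downarrow0$ gives $P(\pi_i\in A)\le\mu_i(A)$. The same holds for the complement of $A$, so $P\in M$.

\emph{Constraints.} For $h\in W$, take $u\in L$ with $\abs{h}\le u$, and choose $\phi=u+h$, $t\downarrow0$. Since $P\in M$, the function $h$ is $P$-integrable and \eqref{marg} yields
$$T(u)+P(h)=P(u+h)\le T(u).$$
Thus $P(h)\le0$. The same holds for $-h$, so $P\in\mathcal{K}(F)$.
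\end{proof}

Questions (i) and (iii) now reduce to choosing $F$.

\begin{thm}[Rigo]\label{att}
Fix a f.a.p. $P^*$ on $\mathcal{A}$. Let $K$ be $M$ or one of the sets
\begin{gather*}
K_1=\{P\in M:P\ll P^*\},\\
K_2=\{P\in M:(\pi_1,\ldots,\pi_n)\text{ is a }P\text{-martingale}\},\qquad K_3=K_1\cap K_2.
\end{gather*}
If $K\ne\emptyset$, as is always the case for $K=M$, then $Q\mapsto Q(c)$ has a minimum on $K$.
\end{thm}

\begin{proof}
We have $M=\mathcal{K}(\emptyset)$ and $K_1=\mathcal{K}(N)$. If $K_2$ or $K_3$ is non-empty, every $\mu_i$ has a finite first moment. Then $\sum_i\abs{\pi_i}\in L$, and each $h\in H$ is dominated by a multiple of this function. Hence $K_2=\mathcal{K}(H)$ and $K_3=\mathcal{K}(N\cup H)$. In all four cases, Lemma \ref{key} applies.
\end{proof}

\begin{thm}[Rigo]\label{dual}
For every measurable $c:\Omega\rightarrow[0,\infty]$,
$$\min_{Q\in M}Q(c)=\sup\Bigl\{\sum_i\mu_i(f_i):f_i\in L_1(\mu_i)\text{ for all }i,\ \oplus_if_i\le c\Bigr\}.$$
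\end{thm}

\begin{proof}
This is Lemma \ref{key} with $F=\emptyset$.
\end{proof}

It remains to deal with (ii). A \emph{full rectangle} is a set $A_1\times\ldots\times A_n$ with $A_i\in\mathcal{A}_i$ and $\mu_i(A_i)=1$ for all $i$. It has probability one under every $Q\in M$.

\begin{thm}\label{char}
Assume $c\le f^*$ with $f^*\in L$. Then $P\in M$ minimizes $Q\mapsto Q(c)$ on $M$ if and only if some $f\in L$ satisfies
\begin{equation}\label{slack}
f\le c\text{ on a full rectangle}\quad\text{and}\quad P(c>f+\epsilon)=0\text{ for every }\epsilon>0.
\end{equation}
If $c$ is bounded, the full rectangle can be taken to be $\Omega$.
\end{thm}

Equivalently, one may ask for $f\le c$ everywhere and let the summands of $f$ equal $-\infty$ on null sets. Kellerer's theorem is about such extended-valued functions; see its restatement in \cite[Theorem 5.16]{GKZ}. We prove the case we need.

\begin{lem}\label{kel}
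Assume $c\le f^*$ with $f^*\in L$, and let $s=s(\emptyset)$. There is $f\in L$ such that $T(f)\ge s$ and $f\le c$ on a full rectangle. If $c$ is bounded, one can have $f\le c$ on $\Omega$.
\end{lem}

\begin{proof}
Note that $0\le s\le T(f^*)$. Let $C_k$ be the set of $g=(g_1,\ldots,g_n)$, with $g_i\in L_1(\mu_i)$, such that
$$g_i\le0\text{ for all }i,\qquad f^*+\oplus_ig_i\le c,\qquad T(f^*+\oplus_ig_i)\ge s-1/k.$$
These sets are convex and decrease with $k$. They are also non-empty. Indeed, the last two conditions can be met by the definition of $s$. They force $\oplus_ig_i\le0$, that is, $\sum_i\sup g_i\le0$. So the first condition holds too, after adding to the $g_i$ suitable constants with sum zero.

Define $J(g)=\sum_i\mu_i(e^{2g_i})$ and $b_k=\inf_{C_k}J$. The sequence $(b_k)$ is non-decreasing and bounded by $n$, so it converges. Choose $g^k\in C_k$ with $J(g^k)\le b_k+1/k$. For $j\ge k$, the midpoint of $g^j$ and $g^k$ lies in $C_k$, whence
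$$\sum_i\mu_i\Bigl\{\bigl(e^{g_i^j}-e^{g_i^k}\bigr)^2\Bigr\}=J(g^j)+J(g^k)-2\,J\Bigl(\frac{g^j+g^k}{2}\Bigr)\le b_j-b_k+\frac2k.$$
Thus $(e^{g_i^k})_k$ is Cauchy in $L_2(\mu_i)$ for each $i$. Along a common subsequence, each $g_i^k$ therefore converges $\mu_i$-a.s. to some $g_i:\Omega_i\rightarrow[-\infty,0]$. By Fatou's lemma,
$$\sum_i\mu_i(-g_i)\le T(f^*)-s<\infty.$$
So the set $A_i$ where the subsequence converges to $g_i$ and $g_i$ is finite has $\mu_i(A_i)=1$. Redefine $g_i$ as $0$ off $A_i$, and let $f=f^*+\oplus_ig_i$. Then $f\in L$, $T(f)\ge s$, and $f\le c$ on $A_1\times\ldots\times A_n$.

If $c$ is bounded, start from the constant $f^*=\sup c$ and redefine $g_i$ as $-\sup c$ off $A_i$. Then $f\le0\le c$ outside the rectangle.
\end{proof}

\begin{proof}[Proof of Theorem \ref{char}]
If $f\in L$ and $f\le c$ on a full rectangle, then $Q\{(c-f)^-\}=0$ for all $Q\in M$. Since $c$ is dominated, it follows that
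\begin{equation}\label{gap}
Q(c)=T(f)+Q\bigl\{(c-f)^+\bigr\}\qquad\text{for all }Q\in M.
\end{equation}
Under \eqref{slack}, relations \eqref{null} and \eqref{gap} give $P(c)=T(f)\le Q(c)$ for all $Q\in M$. Conversely, let $P$ be a minimizer and take $f$ from Lemma \ref{kel}. By Theorem \ref{dual}, $P(c)=s\le T(f)$. Hence $P\{(c-f)^+\}=0$ by \eqref{gap}, and \eqref{null} gives \eqref{slack}.
\end{proof}

\subsection{Two examples}

In \cite[Theorem 4]{RIGO}, the function $f\in L$ is required to satisfy $f\le c$ everywhere. Our first example shows that this is too much to ask when $c$ is unbounded.

\begin{ex}\label{counter}
Let $\Omega_1=\{0,1\}$ with $\mu_1\{1\}=1$, and $\Omega_2=\{1,2,\ldots\}$ with $\mu_2\{y\}=2^{-y}$, all subsets being measurable. Let $c(x,y)=xy$, so that $c\le\pi_2\in L$. Every $Q\in M$ has $Q(c)=Q(\pi_2)=2$. In particular, the product measure $P$ is a minimizer.

Suppose $f=f_1\oplus f_2\in L$ satisfies $f\le c$ on $\Omega$ and $P(c>f+\epsilon)=0$ for all $\epsilon>0$. Each point $(1,y)$ has positive mass, so
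$$f_1(1)+f_2(y)=y\quad\text{and}\quad f_1(0)+f_2(y)\le0\qquad\text{for all }y.$$
Then $y\le f_1(1)-f_1(0)$ for all $y$, which is impossible for a real-valued $f_1$.
\end{ex}

\begin{ex}\label{mart}
Let $\mu_1,\ldots,\mu_n$ be laws on $\mathbb{R}$ with finite first moments. For $F=H$, Lemma \ref{key} reads
$$\inf_{Q\in K_2}Q(c)=\sup\,\sum_i\mu_i(f_i).$$
The supremum is over those $f_i\in L_1(\mu_i)$ for which
$$\oplus_if_i+a\,\pi_1+\sum_{i<n}(\pi_{i+1}-\pi_i)\,g_i(\pi_1,\ldots,\pi_i)\le c$$
for some $a\in\mathbb{R}$ and some bounded Borel functions $g_i$. If martingales are not required to have mean zero, remove $\pi_1$ from $H$ and set $a=0$. Thus finitely additive martingale transport has no duality gap, as conjectured in \cite[Example 6]{RIGO}. With $\sigma$-additive couplings, a gap can occur even for bounded $c$; see \cite[Example 8.1]{BNT}.
\end{ex}

Two remarks close the note.

First, Lemma \ref{key} does not presuppose $\mathcal{K}(F)\ne\emptyset$. Taking $c=0$, it shows that $\mathcal{K}(F)\ne\emptyset$ exactly when $T(u)\le0$ for all $u\in L$ and $h\in W$ with $u+h\le0$. Criteria of a different form, which we do not revisit, are in \cite[Section 4]{RIGO}.

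Second, Lemma \ref{key} and Theorems \ref{att} and \ref{dual} remain true if the $\mu_i$ are only f.a.p.'s. Their proofs use $\sigma$-additivity only through the product measure, and this can be avoided. The functional $T$ is well defined and monotone because $\oplus_if_i\ge0$ implies $\sum_i\inf f_i\ge0$. Then $M\ne\emptyset$ follows from the first remark with $F=\emptyset$.

\end{document}
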